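# CROWDING IS CHEAP, TRANSFER IS EXPONENTIAL: A TRICHOTOMY FOR COMPETITIVE MEMORY CONSOLIDATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continual agent moves items between memory and weights, and the cost of a query depends on where several items sit at once. Recent work bounded the competitive ratio of such an agent by an exponential in the number $N$ of items. It asked whether the exponential is necessary and whether a policy with little memory can keep a guarantee. We answer these questions for every family of yes-or-no interactions and any finite number of stores. There are exactly three regimes. If every set of demands that cannot be met together contains a bounded subset that cannot, the ratio is constant. Otherwise, an explicit algebraic condition decides between a ratio that is unbounded but polynomial and a ratio of $2^{\Theta(N)}$. In the first two regimes, a few meters per item suffice. For finite families the middle regime is empty: the ratio is constant when the associated constraint satisfaction problem is first-order definable, and exponential in every other case. Pairwise crowding lies in the constant regime. Pairwise transfer, where one promoted item helps another, has ratio exactly $2^{N+1}-1$. The exponential already occurs for a Gaussian nearest-mean classifier with two labels.

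## 1 INTRODUCTION

An agent that consolidates memories cannot decide about them one at a time. An item written into shared weights may make its neighbors harder to recognize, which is *crowding*. It may also make them easier to recognize, which is *transfer*. A designer would like to know which effects of this kind leave room for a useful worst-case guarantee.

Anonymous (2027), called *the source paper* below, studies crowding that is charged on every query. It shows that an agent must be able to demote items to have any bounded competitive ratio. With demotion, it obtains a ratio of order $2^N$ by running the work-function algorithm over all configurations. It leaves open whether deterministic policies need the exponential, and whether they need that much memory. The argument uses nothing specific to crowding, so a broader question lies behind both: which interactions make the problem hard?

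Two items show what can go wrong. Let $a$ be cheap to move and $b$ expensive, and let some queries cost extra unless the two are in the same store. While the agent keeps $b$ in the weights, an adversary alternates "$a$ should be with $b$" and "$a$ should be in memory." The agent pays again and again, while a planner with both items in memory pays nothing. If the agent demotes $b$, the adversary switches to the mirror image. The expensive item thus hosts two copies of the game on the cheap one, and each further item doubles the game again.

We prove that this is the only cause of an exponential ratio. Either a family of interactions can force one item, or one small block of items, to copy another, or a policy built from rent-or-buy meters has a polynomial ratio.

Some of the tools are borrowed. The algebraic condition comes from the theory of first-order constraint satisfaction (Larose et al., 2007), and the adversary arguments build on classical ones for task systems. The new results are that this condition governs competitive ratios, the policy on one side of it, and the lower bounds on the other.

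1. *The trichotomy* (Section 4). Every family of interactions has a constant, an unbounded but polynomial, or an exponential deterministic ratio. We characterize each case. Randomization does not enlarge the constant case.
2. *Two stores* (Section 5). Outside three explicit classes, the work-function algorithm is optimal up to a constant factor. For pairwise transfer it is exactly optimal.
3. *A concrete head* (Section 6). A Gaussian nearest-mean head has a constant ratio when labels are distinct, and can have an exponential ratio when items share labels.

Section 7 treats comparable prices and hard constraints. All proofs are in the appendices.

## 2 RELATED WORK

**Online algorithms.** A metrical task system with $n$ states has deterministic ratio $2n-1$ (Borodin et al., 1992) and randomized ratio $O(\log^2 n)$ (Bubeck et al., 2021). Better bounds are known for monotone costs, as in covering with service costs (Buchbinder et al., 2014), elastic caching (Gupta et al., 2019) and non-linear paging (Doron-Arad & Naor, 2024). Pure crowding is close to these problems, and our meters descend from the credits of Young (2002).

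On the hard side, the generalized $k$-server problem has a lower bound of $2^k-1$ on two-point spaces (Koutsoupias & Taylor, 2004), nearly matched by Bansal et al. (2018). Each request there involves all $k$ coordinates, whereas two suffice here. For pairwise requests, fully dynamic recoloring has a linear deterministic lower bound (Azar et al., 2022). Rajaraman & Wasim (2024) nearly match it for two colors and unit weights, and leave the weighted case open.

**Constraint satisfaction.** Classifications by constraint language are known for decision (Schaefer, 1978) and approximation (Khanna et al., 2001). A finite language has obstructions of bounded size exactly when its satisfiability problem is first-order definable (Atserias, 2008). Larose et al. (2007) characterize these languages algebraically. Definition 2, Lemmas 8 and 9, and the bound on conflict size in Appendix D.2 adapt their arguments. Larose & Tesson (2009) show that every other finite language is hard for logarithmic space, and Appendix D.1 is an online counterpart of that result. We know of no earlier classification of competitive ratios with movement costs over all languages.

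## 3 THE MODEL: ANY STORES, ANY INTERACTIONS

There are $N$ items and a finite set $D$ of $d\ge2$ stores. With two stores, $0$ is memory and $1$ is the weights. A *configuration* is a point $x\in D^N$. Moving item $i$ costs its *price* $w_i>0$. Separate promotion and demotion prices can be replaced by their average, which changes the cost of any schedule by a bounded amount.

A *pattern* is a relation $R\subseteq D^m$, with $m\ge1$, that lists the placements costing nothing. A *language* $\Gamma$ is any set of patterns. A *term* applies a pattern of $\Gamma$ to a tuple of items, with repetitions allowed. A *query* is a finite list of terms $e$ with weights $\lambda_e\ge0$. The agent sees the query, may move, and then pays the total weight of the terms it violates.

With two stores, rent is the pattern $\{1\}$ and a holding cost is $\{0\}$. Pairwise crowding is $\{00,01,10\}$. Pairwise transfer is $\{00,01,11\}$: the first item costs extra when promoted without the second. A finite family of nonnegative cost tables is also covered, since replacing each table by its zero set changes ratios by a constant factor.

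A policy has ratio $\rho$ if it pays at most $\rho\cdot\mathrm{OPT}$ plus a constant independent of the stream. Let $\rho_\Gamma(N)$ be the best deterministic ratio, in the worst case over prices. Let $\tilde\rho_\Gamma(N)$ be the same quantity for randomized policies against oblivious streams. Both are nondecreasing in $N$. Asymptotic constants may depend on $D$ and $\Gamma$.

**Definition 1 (Conflict number).** A *conflict* is a finite set of terms, on any number of items, that no configuration satisfies. The *conflict number* $h(\Gamma)$ is the supremum of the sizes of inclusion-minimal conflicts, or $0$ if there are none.

**Definition 2 (Linked languages).** A *rule* is a map $f:D^2\to D$. Write $f\sim g$ if
$$\big(\phi_1(r_1,s_1),\dots,\phi_m(r_m,s_m)\big)\in R$$
for all $R\in\Gamma$, all $r,s\in R$, and all choices $\phi_j\in\{f,g\}$. The language is *linked* if there is a chain $f_0\sim f_1\sim\dots\sim f_L$, with $L\ge1$, in which $f_0$ ignores its second argument and $f_L$ ignores its first.

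In words: one good configuration can be faded into another without breaking any term along the seams. Write $\pi_1,\pi_2$ for the two projections. Rent and crowding are linked by $\pi_1\sim\wedge\sim\pi_2$. In the buffer zone, keep only the items that both configurations promote.

## 4 THE TRICHOTOMY: WHICH GUARANTEE IS POSSIBLE

**Theorem 1 (Three regimes).** *Every language $\Gamma$ satisfies exactly one of the following.*

| Regime | Condition | Deterministic $\rho_\Gamma(N)$ | Randomized $\tilde\rho_\Gamma(N)$ |
|---|---|---|---|
| I | $h(\Gamma)<\infty$ | $O(1)$ | $O(1)$ |
| II | $h(\Gamma)=\infty$ and linked | unbounded, at most $N^{O(1)}$ | unbounded |
| III | not linked | $2^{\Theta(N)}$ | $\Omega(N)$ and $O(N^2)$ |

*In regimes I and II, the upper bound is attained by a policy that keeps $O(1)$ numbers per item between queries. Regime II does not occur when the patterns have bounded arity.*

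In words: a consolidation problem behaves like ski rental, like paging, or like a task system with no structure at all. For finite $\Gamma$, regime I is exactly first-order definability (Atserias, 2008). Membership is then decidable, and it is decidable in polynomial time when $\Gamma$ contains every singleton $\{a\}$ (Larose et al., 2007).

The boundary can be delicate. Take ordered stores $1,\dots,d$ and all singletons. Adding the pattern $x_i<x_j$ gives regime I, since every conflict contains a short chain of inequalities that, with at most two singletons, is already a conflict. Adding $x_i\le x_j$ instead gives regime III, since $2=x_1\le\dots\le x_n=1$ is a minimal conflict.

**The upper bound.** Call a partial assignment *fatal* for a term if no extension satisfies the term. The *width* $k(N)$ is the largest size of a minimal fatal assignment for a term on $N$ items, taken to be at least $1$. It is at most $N$ and at most the largest arity.

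**Theorem 2 (Meters suffice).** *If $\Gamma$ is linked by a chain of length $L$, then a deterministic policy with $d(L+1)$ flags and meters per item has ratio at most $3(L+1)\,(d\,k(N))^{2L+4}$, for all prices.*

In words: each item keeps a few lists of stores it considers plausible. A query that finds the lists inconsistent charges every list entry involved. An entry is reversed when its charges reach the item's price. The item's store is read from its own lists alone.

**The lower bound.** The *copy game* has $n$ bits, each with a price for flipping it. A query $u\to v$ names two bits, or a bit and one of the constants $0,1$. After moving, the policy pays $1$ if $(u,v)=(1,0)$. The offline comparator is treated more harshly: it pays $1$ whenever $u\ne v$, plus a toll $\eta$ on every query. Bit $1$ is called the *hub*.

**Theorem 3 (Copying is hard).** *Let $n\ge1$ and $0<\varepsilon\le1$. Each bound below holds for suitable prices, all at least $1$, and a suitable $\eta>0$, using only queries that involve the hub.*

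*(a) Every deterministic policy has ratio at least $(2^{n+1}-1)/(1+2\varepsilon)$. The hub has price $1/\varepsilon$.*

*(b) Every randomized policy has ratio at least $n/70$. The hub has price $1$.*

Appendix D shows that every unlinked language simulates this game with a constant number of items per bit.

## 5 TWO STORES: THE EXPLICIT ANSWER

Let $D=\{0,1\}$. A pattern $R$ is of *crowding type* if, in any tuple of $R$, any coordinate that is not $1$ throughout $R$ can be changed to $0$ without leaving $R$. It is of *support type* if the same holds with $0$ and $1$ exchanged. A language is *trivial* if, for some $c\in\{0,1\}$, every nonempty pattern contains $(c,\dots,c)$.

**Theorem 4 (When the work function is optimal).** *A two-store language is linked if and only if it is trivial, or all its patterns are of crowding type, or all are of support type. Every other two-store language has $\rho_\Gamma(N)=\Theta(2^N)$. For rent, holding costs and pairwise transfer,*
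$$\rho_\Gamma(N)=2^{N+1}-1 .$$

In words: the source paper's rents and pairwise crowding admit a constant ratio with linear memory. But suppose the agent pays both rent and holding costs, and just one pattern lets the demotion of an optional item do harm. Then the exponential bound in that paper's Theorem 3 is tight up to a constant factor.

## 6 WHERE TRANSFER COMES FROM: A GAUSSIAN HEAD

A language lets the adversary apply any pattern to any items. A fixed classifier offers only one query per item. Can it still be exponentially hard?

Give each item $a$ a label and a distinct mean $\mu_a$, and let $W$ be the promoted set. The head returns the label of the nearest promoted mean. Let $E_a(W)$ be its error probability on $\mathcal N(\mu_a,\sigma^2I)$. Following the source paper's flow accounting, a query to $a$ costs a rent $r_a$ if $a\notin W$, and $\ell E_a(W)$ otherwise, for a fixed rate $\ell>0$.

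**Theorem 5 (Shared labels force the exponential).** *If all labels are distinct, the deterministic ratio is bounded by an absolute constant. With two labels, for every $n\ge2$ there are instances with $N=3n-1$ items in $\mathbb R^n$ whose deterministic ratio is $\Omega(2^{N/3})$, and instances whose randomized ratio is $\Omega(N)$.*

In words: an item placed between two rivals protects the one that shares its label, and this protection is transfer. The construction develops the *shielding* effect that the source paper observed for prices (its Remark 1). With shared labels, shielding lowers the error itself.

## 7 COMPARABLE PRICES AND HARD CONSTRAINTS

**Proposition 6 (The role of prices).** *Let $\Gamma$ be finite and not linked, with largest arity $m$. With equal prices, the deterministic ratio is $\Omega(N)$ and the randomized ratio is $\Omega(\log N)$. If prices differ by a factor of at most $\Delta$, the deterministic ratio is $O(\Delta N^{m+1})$.*

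In words: for finite languages, an exponential ratio needs exponentially spread prices. The line between bounded and unbounded ratios stays in the same place when all prices are equal.

**Corollary 7 (Hard constraints and recoloring).** *The lower bounds of regime III also hold when each query is a single term that must be satisfied. In particular, vertex-weighted fully dynamic recoloring with any fixed number $d\ge2$ of colors has deterministic ratio $2^{\Theta(N)}$. For two colors, the lower bound persists with capacities and any resource augmentation.*

So the $O(N\log N)$ bound of Rajaraman & Wasim (2024) has no subexponential deterministic extension to weighted vertices.

**Conclusion.** The freedom to undo a promotion gives a guarantee that is independent of the number of items exactly when every conflict has a short explanation. Pairwise crowding has this property and pairwise transfer does not. We have not optimized the constants in Theorem 2, and we make no running-time claim for unbounded arity. The exact randomized order in regime III, between $N$ and $N^2$, remains open.

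## A READING A STORE FROM LOCAL LISTS

Fix a chain $f_0\sim\dots\sim f_L$ as in Definition 2, and put $M=L+1$. Let $\hat\Gamma\supseteq\Gamma$ be the set of all relations on $D$ for which this chain satisfies the condition of Definition 2.

A *table* is a list $(S_1,\dots,S_M)$ of subsets of $D$. By convention $S_0=D$. Tables $S^1,\dots,S^m$ *certify* a relation $R\subseteq D^m$ if two conditions hold.

- **(C1)** Every $S^j_M$ is nonempty.
- **(C2)** For every $j$, every $1\le t\le M$ and every $a\in S^j_t$, some $r\in R$ has $r_j=a$ and $r_l\in S^l_{t-1}$ for all $l\ne j$.

The *incidence multigraph* of a set of terms joins each term to each of its items, once per occurrence. We use the following result (Feder & Vardi, 1998, Theorem 5, as stated in Larose et al., 2007, Lemma 2.1).

> For every conflict $A$ and every $g$, there are a conflict $A'$ whose incidence multigraph has no cycle of length at most $g$, and a map from the items of $A'$ to those of $A$ that sends each term of $A'$ to a term of $A$ with the same pattern.

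**Lemma 8 (Decoder).** *There is a map $\Psi$ from tables to $D$ such that $(\Psi(S^1),\dots,\Psi(S^m))\in R$ whenever $S^1,\dots,S^m$ certify $R\in\hat\Gamma$.*

*Proof.* Regard tables as items and certified tuples as terms. Suppose no $\Psi$ exists. There are finitely many candidates for $\Psi$, so finitely many of these terms form a conflict. Apply the quoted result with $g=4L+5$, and pass to a minimal subconflict $A'$. Each item of $A'$ now carries a table, and each term of $A'$ is certified.

Fix a term $e$ of $A'$. Call two items adjacent if they share a term, and let $\delta(v)$ be the distance from $v$ to the items of $e$. We claim that every term $e'$ contains an item with $\delta\le L-1$.

Suppose $e'$ does not, so that $e'\ne e$. By minimality, some $x$ satisfies all terms but $e'$, and some $y$ satisfies all terms but $e$. Put
$$z_v=f_{\min\{\delta(v),L\}}(x_v,y_v).$$
On a term other than $e,e'$, both $x$ and $y$ are valid and at most two consecutive rules are used, so $z$ is valid. On $e$ we have $z_v=f_0(x_v,x_v)$, and on $e'$ we have $z_v=f_L(y_v,y_v)$, so $z$ satisfies these too. This is impossible for a conflict, and the claim follows.

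Root the incidence multigraph at an item of $e$. By the claim, every term is within distance $2L+1$ of the root, and every item is within distance $2L+2$. If there were a cycle, there would be one of length at most $4L+5$. So the multigraph is a tree.

Give the root a value from its set $S_M$, using (C1), and work downward. An item at depth $2s\le 2L$ has received a value in its set $S_{M-s}$. By (C2), each of its child terms can be satisfied by giving that term's other items values in their sets $S_{M-s-1}$. This satisfies all of $A'$, a contradiction. ∎

## B THE METER POLICY: PROOF OF THEOREM 2

Put $k=k(N)$ and $K=dk\ge2$. A *fragment* of a term $e$ is the projection of its set of satisfying configurations onto a nonempty set $I$ of at most $k$ of its items.

By the definition of width, a configuration satisfies $e$ if and only if it satisfies every fragment. Each fragment belongs to $\hat\Gamma$: extend two of its tuples to configurations satisfying $e$, apply the rules item by item, and project back.

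**Defects.** Each item $i$ keeps a table $S^i$, stored as flags. The flag $(i,a,t)$ is *on* when $a\in S^i_t$. If the tables fail to certify a fragment of $e$ on a set $I$, the failure defines a set of flags, called a *defect* of $e$.

- If (C1) fails at $i$, the defect consists of the $d$ flags $(i,a,M)$. All are off.
- If (C2) fails at $(i,a,t)$, the defect consists of this *lead flag*, which is on, and the *blocking flags*. These are the flags $(j,b,t-1)$ with $j\in I\setminus\{i\}$ that are off. There are none when $t=1$.

A defect has at most $K$ flags. By Lemma 8, if $e$ has no defect, then the *decoded configuration* $(\Psi(S^i))_i$ satisfies $e$.

**The policy.** Tables start arbitrarily, and every flag has a meter that starts at zero. On each query, simulate one unit of time as follows.

1. Every term $e$ that has a defect selects one by a fixed rule, and raises the meters of all its flags at rate $\lambda_e$.
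2. When a meter of item $i$ reaches $w_i$, toggle its flag, reset that meter, and select defects afresh.

The total rate is bounded, so there are finitely many toggles. The agent then moves to the decoded configuration, among those seen during this unit, that is cheapest for the query. This is the continuous-time device of Borodin et al. (1992). Tables and meters carry over from the end of the unit.

**Cost of the policy.** Let $T$ be the time integral, over the whole stream, of the total weight of terms that have a defect. A minimum is at most an average, so the service cost is at most $T$.

A toggle changes the decoded store of at most its own item $i$, and consumes $w_i$ of meter charge. So the decoded configurations move a total of at most $KT$. The agent visits a subsequence of them. Its total cost is therefore at most
$$(K+1)T+\sum_i w_i. \tag{1}$$

**The potential.** Fix an optimal schedule $x^*$, which moves at the start of each unit. Call the flag $(i,a,t)$ *true* if $x_i^*=a$, and *false* otherwise. Call it *right* if it is on and true, or off and false. Call it *wrong* otherwise. Its weight is
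$$u=\begin{cases}K^{2M+1-t}&\text{if it is true,}\\ K^{t}&\text{if it is false.}\end{cases}$$
If its meter reads $\mu$, its potential is $u\mu$ when it is right and $u(w_i-\mu)$ when it is wrong. Let $V\ge0$ be the sum over all flags.

Toggles do not change $V$. When $x^*$ moves item $i$, exactly $2M$ flags change truth value, and $V$ rises by at most $2MK^{2M}w_i$.

*Claim.* If $x^*$ satisfies $e$, then every defect of $e$ contains a wrong flag whose weight is at least $K$ times that of each right flag in the defect.

There are three cases.

- *(C1) fails.* The true flag is off, hence wrong, and has weight $K^{M+1}$. The others have weight $K^M$.
- *(C2) fails and some blocking flag is true.* That flag is wrong and has weight $K^{2M+2-t}$. A right flag is either a false blocking flag, of weight $K^{t-1}$, or a true lead flag, of weight $K^{2M+1-t}$.
- *(C2) fails and no blocking flag is true.* Then $x_j^*\in S^j_{t-1}$ for all $j\in I\setminus\{i\}$. Hence $x_i^*\ne a$, since otherwise the restriction of $x^*$ to $I$ would witness (C2). The lead flag is thus wrong and has weight $K^t$. The others have weight $K^{t-1}$.

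This proves the claim. If $u\ge K$ is the weight of the wrong flag it provides, then $e$ changes $V$ at rate at most
$$\lambda_e\big(-u+(K-1)u/K\big)\le-\lambda_e .$$
A term that $x^*$ violates raises $V$ at rate at most $K^{2M+1}\lambda_e$. Integrating gives
$$T\le (K^{2M+1}+1)\,\mathrm{service}(x^*)+2MK^{2M}\,\mathrm{movement}(x^*)+V_0\le 2MK^{2M+1}\,\mathrm{OPT}+V_0 ,$$
where $V_0$ is the initial potential. With (1) and $K+1\le 3K/2$, the ratio is at most $3MK^{2M+2}$. ∎

## C THE COPY GAME: PROOF OF THEOREM 3

### C.1 Deterministic policies

We average over a team of comparators, a technique of Manasse et al. (1990). Define
$$W_i=\sum_{l\le i}w_l,\qquad w_i=\frac{1+2^{i+1}W_{i-1}}{\varepsilon},\qquad \eta=\frac{\varepsilon}{2^{n+1}} .$$

**The adversary.** Suppose the policy is in state $z$. Let $j$ be the least index with $z_j\ne z_1$. If there is none, put $j=n+1$ and use the constant $1-z_1$ as bit $j$. The next query compares the hub with bit $j$, oriented so that $z$ pays. The policy must pay or move, so each query costs it at least $1$.

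**The team.** For $1\le i\le n$, let
$$y^i(z)=(\underbrace{1-z_i,\dots,1-z_i}_{i},\,z_{i+1},\dots,z_n).$$
In $y^i(z)$ the two queried values agree. If $j\le i$, both equal $1-z_i$. If $j>i$, then $z_i=z_1$, and both equal $1-z_1$.

Keep one comparator at $z$, and $2^i$ comparators at $y^i(z)$ for each $i$. The team has $2^{n+1}-1$ members. Together they serve the query at cost $1$, plus tolls of at most $\varepsilon$.

Suppose the policy moves to $z'\ne z$, and let $i$ be the highest bit it changes. The team rearranges itself before serving the next query. For $l>i$ we have $y^l(z')=y^l(z)$, so the members there stay.

The other $2^{i+1}-1$ members agree with both $z$ and $z'$ above bit $i$. Among them, $2^i-1$ have bit $i$ equal to $z_i$, and $2^i$ have it equal to $1-z_i$. The new arrangement exchanges these two counts. So exactly one member flips bit $i$, and each member pays at most $W_{i-1}$ for lower bits. Including service, the team pays at most
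$$1+w_i+2^{i+1}W_{i-1}=(1+\varepsilon)w_i,$$
while the policy pays at least $w_i$.

If the policy stays, both sides pay $1$ for service. Adding tolls, the whole team pays at most $1+2\varepsilon$ times the policy's cost, plus a constant for its initial placement. The cheapest member pays at most the average, and the policy's cost grows without bound. This proves (a). ∎

### C.2 Randomized policies

We use a recursion based on the fluctuation of coin counts, in the style of Blum et al. (2000) and Bubeck et al. (2023). Ignore tolls for now. We construct prices, a random stream $\sigma_n$ of fixed length $\Lambda$, and numbers $A,B>0$ with $r=A/B\ge1+(n-1)/68$, such that from every starting state:

- every deterministic policy pays at least $A$ in expectation;
- the best comparator pays at most $B$ in expectation.

For $n=1$, give the hub $b_1$ price $1$ and use the two queries $1\to b_1$ and $b_1\to0$. Then $A=B=1$ works.

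For the inductive step, let $W$ be the total price of the old bits. Put $\nu=\lceil256r^2\rceil$, and choose an integer $J$ with $JA\ge\Lambda+\nu W$. Add a bit $b$ of price $w=JA+\Lambda$.

The new stream has $\nu$ rounds. Each round tosses a fair coin $c\in\{0,1\}$ and plays $J$ independent copies of $\sigma_n$, with the constant $c$ replaced by the bit $b$. While $b=c$, the round is the old game. While $b\ne c$, a comparator with all old bits equal to $1-c$ pays nothing.

**The policy's cost.** With probability $1/2$, the coin equals the policy's value of $b$ at the start of the round. Condition on this event and on the past. Let $p$ be the probability that the policy flips $b$ during the round.

Consider a copy that begins before the first such flip. Imitate the policy on the old bits until $b$ is flipped, and then stay put. This is a policy for the old game, so it pays at least $A$ on this copy in conditional expectation. Its cost exceeds what the real policy pays for service and old bits by at most $\Lambda$, and only in the copy containing the flip.

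Each copy begins before the first flip with probability at least $1-p$. The round therefore costs at least
$$JA(1-p)-\Lambda p+wp=JA$$
in conditional expectation. We may take $A'=\nu JA/2$.

**The comparator's cost.** The comparator sets $b$ to the rarer coin value. For a sum $X$ of $\nu$ independent fair signs, Hölder's inequality gives
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{\nu/3}.$$
So the rarer value occurs at most $\nu/2-\sqrt\nu/4$ times in expectation. Each such round costs at most $JB$ in expectation, and each other round costs at most $W$. Also,
$$w+\nu W\le2JA=2rJB\le JB\sqrt\nu/8 .$$
We may thus take $B'=JB(\nu/2-\sqrt\nu/8)$. Since $\sqrt\nu\le17r$,
$$\frac{A'}{B'}=\frac{r}{1-1/(4\sqrt\nu)}\ge r+\frac{r}{4\sqrt\nu}\ge r+\frac1{68}.$$

Finally, choose $\eta$ with $\eta\Lambda\le B/34$, so that $A/(B+\eta\Lambda)\ge n/70$. Concatenating independent copies of $\sigma_n$ defeats any additive constant. Averaging over the policy's own coins proves (b). ∎

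## D PROOF OF THE TRICHOTOMY

### D.1 Unlinked languages

Suppose $\Gamma$ is not linked. There are finitely many pairs of rules, so some finite $\Gamma_0\subseteq\Gamma$ defines the same relation $\sim$.

**Blocks.** Represent each bit of the copy game by a *block* of $d^2$ items indexed by $D^2$, each with that bit's price. The content of a block is a rule. Add an *anchor* of $d$ items indexed by $D$, each of price $1$. The anchor supplies the blocks for the constants: entry $(a,b)$ of constant $0$ is anchor item $a$, and entry $(a,b)$ of constant $1$ is anchor item $b$.

For two blocks with contents $f,g$, the statement $f\sim g$ is a conjunction of at most $c$ terms of $\Gamma_0$, for a constant $c\ge d^2$. Simulate the query $u\to v$ by issuing these terms one at a time, each with weight $1$. Call this a *batch*.

Let $\mathcal C$ be the set of rules reachable, in zero or more $\sim$ steps, from a rule that ignores its second argument. Read a bit as $0$ if the content of its block is in $\mathcal C$, and as $1$ otherwise. A satisfied batch forces equal readings:

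- Two bits are read alike, because $\sim$ is symmetric.
- A bit compared with constant $0$ has content in $\mathcal C$.
- A bit compared with constant $1$ has content outside $\mathcal C$, since otherwise $\Gamma$ would be linked.

**Costs.** A policy for $\Gamma$ yields a copy policy by reading the blocks after each batch. The flips cost no more than the underlying moves. If the copy policy pays for a query, then the final configuration violates a term of the batch. So the original policy moved during the batch or paid for that term, at cost at least $1$. The copy policy therefore pays at most twice as much as the original.

Conversely, imitate a copy comparator by keeping anchor item $a$ in store $a$, and using $\pi_1$ for $0$ and $\pi_2$ for $1$. Since $\pi_1\sim\pi_1$ and $\pi_2\sim\pi_2$, this costs at most $c$ times as much, plus a constant.

So the ratios on $d+d^2n$ items are at least $1/(2c)$ times those of the copy game on $n$ bits. Theorem 3 gives the lower bounds of regime III. The upper bounds are the task-system bounds of Section 2 on $d^N$ states.

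**Conflicts.** The $n+1$ batches for $(0,b_1),(b_1,b_2),\dots,(b_n,1)$ form a conflict. Any $n$ of them can be satisfied by projections. So every subconflict has more than $n$ terms, and $h(\Gamma)=\infty$.

### D.2 Linked languages

An *endomorphism* is a map $\alpha:D\to D$ that sends every pattern into itself. Choose one with the smallest image $D'$. Replacing it by a power, assume that it fixes $D'$ pointwise.

Applying $\alpha$ to a schedule increases no cost. So restricting all patterns to $D'$ preserves conflicts and competitive ratios. The restriction is linked by the rules $\alpha\circ f_l$. By the minimality of $D'$, all its endomorphisms are bijections. If $|D'|=1$, the claims of regime I are immediate. We may therefore assume that $d\ge2$ and that every endomorphism of $\Gamma$ is a bijection.

**Lemma 9 (Rigidity).** *If $\Gamma$ is linked and all its endomorphisms are bijections, then the identity is its only endomorphism.*

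*Proof.* Let $\alpha$ be an endomorphism and put $g_l(a)=f_l(a,\alpha(a))$. Every map that agrees at each point with $g_l$ or $g_{l+1}$ is an endomorphism, hence a bijection. Changing a bijection at one point destroys bijectivity, so $g_l=g_{l+1}$.

Thus $f_0(a,a)=f_L(\alpha(a),\alpha(a))$ for all $a$. The same holds with the identity in place of $\alpha$. The map $a\mapsto f_L(a,a)$ is an endomorphism, hence injective, so $\alpha(a)=a$. ∎

Theorem 2 gives $\rho_\Gamma(N)\le N^{O(1)}$. It remains to separate regimes I and II.

**Bounded width gives regime I.** Suppose $k(N)\le k$ for all $N$, and put $K=dk$. Theorem 2 gives a constant ratio.

Given a conflict, define tables level by level. Put $a$ in $S^i_t$ exactly when it meets (C2) in every fragment that contains $i$. If every $S^i_M$ were nonempty, the decoded configuration would satisfy the conflict. So some $S^i_M$ is empty.

An exclusion at level $t$ follows from one term and at most $K-1$ exclusions at level $t-1$. By induction, whenever $a\notin S^i_t$, some set of at most $K^{t-1}$ terms forbids $x_i=a$. Hence $h(\Gamma)\le dK^{M-1}$.

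**Unbounded width gives regime II.** For each non-identity map $D\to D$, Lemma 9 provides a tuple $r\in R$ that the map sends outside $R$. View these tuples as terms on items indexed by $D$. Their only common solution is the identity. So a finite set of terms, using $d-1$ fresh items, can force any given item into any given store.

Take a term $e$ with a minimal fatal assignment $x_1=a_1,\dots,x_s=a_s$, where $s$ is arbitrarily large. Let $Q_0=\{e\}$, and let $Q_j$ force $x_j=a_j$. The union of $Q_0,\dots,Q_s$ is a conflict.

For each $0\le j\le s$, some configuration $x^j$ satisfies every $Q_l$ with $l\ne j$. For $j=0$ this is clear, and for $j\ge1$ it follows from minimality. Hence every subconflict has more than $s$ terms, and $h(\Gamma)=\infty$.

Give items $1,\dots,s$ price $1$, and give all other items a total price of at most $1$. We simulate paging with pages $0,\dots,s$ and cache size $s$. A request for page $j$ becomes the query $Q_j$ with unit weights.

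Let $p(x)$ be the least $j\ge1$ with $x_j\ne a_j$, or $0$ if there is none. Then $x$ violates $Q_{p(x)}$. The paging algorithm keeps page $p(x)$ out of its cache. If that page is the requested one, the algorithm fetches it and then restores the cache, at cost $2$, and the policy pays at least $1$. Each change of $p(x)$ also costs the policy at least $1$. So paging costs at most twice as much as the policy.

An offline paging schedule is imitated by holding $x^j$ while page $j$ is out. This costs nothing in service and at most $3$ per fault. Randomized paging on $s+1$ pages has ratio at least $\sum_{j\le s}1/j$ (Fiat et al., 1991). Hence $\tilde\rho_\Gamma(N)\ge\frac16\ln s$ for all large $N$, and the ratio is unbounded.

Bounded arity implies bounded width. Together with D.1, this proves Theorem 1. ∎

## E PROOFS FOR TWO STORES

### E.1 Theorem 4

The *idempotent* rules, those with $f(a,a)=a$, are $\pi_1,\pi_2,\wedge,\vee$. We first show:

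$(*)$ If $f\sim g$ for two distinct idempotent rules, then all patterns are of crowding type or all are of support type.

If $\wedge\sim\vee$, then $\pi_1\sim\pi_2$, because each projection agrees at every point with $\wedge$ or $\vee$. Swapping arguments preserves $\sim$. So we may assume that $\pi_1\sim g$ for an idempotent $g\ne\pi_1$.

Suppose $g(1,0)=0$. Take $r,s\in R$ with $r_j=1$ and $s_j=0$. Applying $g$ at position $j$ and $\pi_1$ elsewhere shows that $r_j$ can be lowered. So $R$ is of crowding type. Otherwise $g=\vee$, and the mirror argument applies. This proves $(*)$.

**The criterion.** A trivial language is linked by a constant rule. The other two classes are linked by $\pi_1\sim\wedge\sim\pi_2$ and $\pi_1\sim\vee\sim\pi_2$.

Conversely, a nontrivial language has no constant endomorphism, so all its endomorphisms are bijections. If it is linked, Lemma 9 makes every rule in the chain idempotent. The chain then runs from $\pi_1$ to $\pi_2$, and $(*)$ applies.

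**The order $2^N$.** Let $\Gamma$ be unlinked. Then it is nontrivial, and by $(*)$ no two distinct idempotent rules are related by $\sim$. Take the prices and toll of Theorem 3(a) with $\varepsilon=1$.

Use one item per bit. Add two anchor items of price $\sum_iw_i$ to stand for the constants $0,1$, and two scratch items of price $\eta/2$. Simulate $u\to v$ by one query that expresses $f\sim g$ with at most $c$ terms of weight $1$. Here both rules have the anchor as their diagonal, $f(0,1)$ is item $u$, $g(0,1)$ is item $v$, and the two entries at $(1,0)$ are the scratch items.

If the query is satisfied, the anchor holds an endomorphism $\alpha$, which is the identity or negation. Then $\alpha f\sim\alpha g$, and both rules are idempotent. So $f=g$, and items $u$ and $v$ agree.

Read each bit relative to anchor item $0$, by exclusive or. The anchor's price covers the flips that its moves cause, so the resulting copy policy costs no more than the original. A comparator keeps the anchor at the identity and sets the scratch items to $1-u$ and $1-v$, which the toll pays for. Hence
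$$\rho_\Gamma(n+4)\ge(2^{n+1}-1)/(3c).$$
The task-system upper bound is $2^{N+1}-1$.

**The exact value.** With rent, holding costs and pairwise transfer, each copy query is a single term that charges exactly the case $(u,v)=(1,0)$. Let $\varepsilon\to0$ in Theorem 3(a). ∎

### E.2 Theorem 5

**Distinct labels.** For a sample of item $a$, let $F$ be the set of items whose means are nearer to it than $\mu_a$. An error is charged exactly when $a\in W$ and $W\cap F\ne\emptyset$. This pattern is of crowding type, and its minimal fatal assignments have size two. A query is a nonnegative combination of such terms and a rent term. Theorem 2 applies with $L=2$ and $k\le2$.

**Two labels: the geometry.** Identify items with their means. Let $\mathbf e_j$ be the unit vectors of $\mathbb R^n$, and let $\mathbf u=\mathbf e_2+\dots+\mathbf e_n$.

- The items labeled $+$ are $b_1=0$ and $q_j=\mathbf e_j-2\mathbf u$ for $2\le j\le n$.
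- The items labeled $-$ are $b_j=\mathbf e_j$ for $2\le j\le n$, and $p_j=2\mathbf e_j$ for $1\le j\le n$.

The $b_j$ are the bits, and the other items are *probes*. Each probe has a unique nearest item of the other label, its *rival*. Consider the closed ball whose diameter joins the probe to its rival. It contains at most one further item, the *shield*, which lies in its interior.

| Probe | Rival | Shield | Copy query |
|---|---|---|---|
| $p_1$ | $b_1$ | none | $b_1\to0$ |
| $p_j$, $j\ge2$ | $b_1$ | $b_j$ | $b_1\to b_j$ |
| $q_j$ | $b_j$ | $b_1$ | $b_j\to b_1$ |

To check the rows for $p_j$, note that every $q_l$ is nonzero with nonpositive coordinates, so $|q_l-p_j|>2=|b_1-p_j|$. The ball is $\{y:|y|^2\le2y_j\}$. Apart from $p_j$, only $b_j$ with $j\ge2$ has a positive $j$th coordinate, and it is the center of the ball.

For $q_j$, the quantity $|q_j-y|^2-|q_j|^2$ equals $3$ at $y=b_j$. It is at least $4$ at every other item labeled $-$, so those items lie outside the ball. The ball is $\{y:(y-q_j)\cdot(y-b_j)\le0\}$. This product equals $-1$ at $b_1$ and $2$ at every $q_l$ with $l\ne j$.

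**The errors.** Let a probe $a$ be at distance $2\delta$ from its rival. Put $P_a=\Phi(-\delta/\sigma)$, where $\Phi$ is the standard normal distribution function. For every $W$ containing $a$, as $\sigma\to0$,
$$E_a(W)/P_a\longrightarrow\mathbf 1[\text{the rival is in }W\text{ and no shield is in }W]. \tag{2}$$

Indeed, every other item of the opposite label is nearer to the sample than $a$ with probability $o(P_a)$. The rival is nearer than $a$ on a half-space $H$ of probability $P_a$. Let $U$ be a small fixed ball around the midpoint of the probe and its rival. The set $H\setminus U$ is at distance greater than $\delta$ from $a$, so it has probability $o(P_a)$. On $H\cap U$, the shield is the only item nearer than the rival. This gives (2).

**The simulation.** Take prices and a toll $\eta\le1/2$ from either part of Theorem 3, with $\varepsilon=1$. Give the probes price $1$. Set $\ell=\eta$, give each bit rent $1$, and give probe $a$ rent $\ell P_a$.

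One query to $b_1$ simulates $1\to b_1$, with excess cost at most $\eta$. Every other copy query is simulated by $\lceil1/(\ell P_a)\rceil$ queries to its probe $a$. Take $\sigma$ small. By (2), for fixed $W$ containing $a$, this batch costs within $\eta$ of $\mathbf 1[(u,v)=(1,0)]$. For fixed $W$ without $a$, it costs at least $1$.

A comparator promotes all probes once and then pays no more than in the copy game. Read a policy's bits after each batch. If this reading pays for the copy query, the policy either moved during the batch or paid at least $1/2$. The derived copy policy thus costs at most three times as much. The two ratios are at least $(2^{n+1}-1)/9$ and $n/210$. ∎

## F PROOFS FOR SECTION 7

### F.1 Proposition 6

**Lower bounds.** The simulation in D.1 preserves unit prices, so it suffices to treat the copy game with unit prices and no toll. Put $b_0=0$ and $b_{n+1}=1$. We simulate $n$ servers on the points $0,\dots,n$ of a line. A request at $j$ becomes the query $b_{j+1}\to b_j$.

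Let $\theta^p$ be the state whose bits up to $p$ are $0$ and whose later bits are $1$. An offline server schedule that leaves $p$ uncovered is imitated by $\theta^p$ at no greater cost.

For a copy policy in state $z$, maintain a pointer $p$. After each move, increase $p$ while $z_{p+1}=0$, and then decrease $p$ while $z_p=1$. This ends with $(z_p,z_{p+1})=(0,1)$. Each step reduces the Hamming distance from $z$ to $\theta^p$ by one. So the pointer travels at most $n$ plus the number of flips.

Leave the pointer's position uncovered. If it is the requested point, the copy policy pays $1$, and a neighboring server visits and returns at cost $2$. The copy ratio is therefore at least half the server ratio. With $n$ servers on any $n+1$ points, that ratio is at least $n$ for deterministic algorithms (Manasse et al., 1990) and $\Omega(\log n)$ for randomized ones (Bubeck et al., 2023).

**Upper bound.** There are $P=O(N^m)$ possible terms. In continuous time, give each a counter that grows at rate $\lambda_e$ until it is full at $w_{\min}$. Hold a configuration that satisfies all terms with full counters. When none exists, end the phase and empty every counter.

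A phase costs at most $P(w_{\min}+Nw_{\max})$. In a completed phase, the optimum either moves or violates a full term throughout, so it pays at least $w_{\min}$. Convert to discrete time as in Appendix B. ∎

### F.2 Corollary 7

Use Theorem 3 with $\varepsilon=1$, so that the hub has price $1$. Every query involves the hub. Instead of paying for a query, a comparator can flip the hub and flip it back, which at most doubles its cost. Its image under D.1 then satisfies every term. A policy obeying hard constraints is a special case of a policy that may pay penalties, so the lower bounds carry over.

Recoloring is the language $\{\ne\}$ on $d$ stores. An odd cycle joined completely to a clique on $d-2$ vertices is a conflict, and every subconflict contains the whole cycle. So $h=\infty$, and Theorem 1 places this language in regime III. The task-system bound gives the matching exponential upper bound.

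For two colors with capacities, give each vertex a twin of equal weight that is never requested. The comparator keeps twins in opposite colors. This balances the colors exactly and doubles its cost, while the lower bound on the policy's cost does not use capacities at all. ∎
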